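# The Off-Policy Bellman Equation Without the Input Matrix: Exact Counts of Gains, Windows and Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy reinforcement learning of the continuous-time linear quadratic regulator from exact measurements, when both system matrices are unknown and no probing noise is injected. Abu-Khalaf, Karaman and Rus showed that under one linear behavior gain the integral Bellman equation has several solutions, and they required knowledge of the input matrix instead. We determine exactly what is needed to remove this requirement for a plant with $n$ states and $m$ inputs. The analysis has two parts. First, we describe the solution set for any family of stabilizing behavior gains. For quadratic value functions and linear policies, the least number of gains that gives uniqueness is $2$ if $m=1$ and $\max\{3,\,1+\lceil 2m/(n+1)\rceil\}$ otherwise. Without this parametrization it is $m+1$. Second, we show that the least number of gains can be combined with the least amount of data. For every controllable plant, nonzero initial state and window length, almost every choice of that many gains yields a nonsingular regression from exactly $n(n+1)/2+mn$ consecutive windows of one trajectory. No rank condition is assumed. For stabilizable plants we also find the least number of trajectories, and we attain all three minima together for all but countably many window lengths.

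## I. Introduction

We consider the exploration problem that arises when an autonomy system learns an optimal regulator while a human operator is controlling the plant. Probing noise disturbs the operator, so it is preferable to learn under linear feedback alone. We wish to know how much variation of the feedback, and how much data, this takes.

In [3], the policy iteration of [2] is carried out from measured responses with a known input matrix $B$. In [4], $B$ is eliminated by solving one off-policy equation jointly for the value function and the next policy. The solution is unique under a rank condition, which exploration noise is meant to enforce. In [1], which introduces the shared linear quadratic regulator (sLQR), the main theorem shows that this equation is not uniquely solvable under a single noise-free behavior gain, whereas its counterpart with known $B$ is. The sLQR therefore requires $B$.

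Recent work retains a rank hypothesis. In [5], the condition of [4] is a standing assumption, and it is noted that it needs at least $n(n+1)/2+mn$ samples. In [6], the value function is projected out, and a weaker rank condition is assumed on data collected with an exploration signal. The closest work is [7], which replaces noise by several stabilizing behavior policies in Q-learning for stochastic regime-switching problems and proves identifiability under a data-rank condition.

Switching among regulators is a classical substitute for excitation in closed-loop identification [8]. With full state measurement, $1+\lceil m/n\rceil$ regulators suffice there. In [9], inputs designed online identify a continuous-time plant from the least number of samples. These results concern regressors that are linear in the signals. The Bellman regressors are quadratic, and their counts are different.

In this paper, we extend the nonuniqueness theorem of [1] to an exact description of the solution set for any number of stabilizing gains. In particular, for $2\le m\le n+1$, three suitable gains make the regression uniquely solvable and two never do. We then prove the rank condition of [4] for almost every choice of gains in a noise-free experiment of minimal size. For controllable plants, one trajectory from any nonzero state is enough. To our knowledge, neither the exact number of gains nor its attainment with the least number of samples was known. Our lower bounds concern the Bellman equation, not every possible use of the data.

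Section II formulates the problems. Section III reviews policy iterations and identifies two gaps, which Section IV closes. Section V gives an sLQR that does not use $B$, Section VI treats car following, and Section VII concludes.

### A. Notation

$\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, $\mathbf e_k$ is a standard basis vector, and $\Lambda(Z)$ is the spectrum of $Z$. We write
$$s=\tfrac{n(n+1)}2,\qquad N=s+mn .$$
"Almost every" refers to Lebesgue measure. We use two standard facts. A matrix depending polynomially on parameters attains its largest rank outside a proper algebraic set. A nonzero real analytic function on a Euclidean space is nonzero almost everywhere.

## II. Problem Formulation

Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with running cost $x^\top Qx+u^\top Ru$, where $Q\succ0$ and $R\succ0$. The pair $(A,B)$ is stabilizable and unknown. The signals $x$ and $u$ are measured exactly.

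An *experiment* consists of finitely many trajectories of (1) under piecewise continuous inputs, together with finitely many time intervals on them, called *windows*. It *uses $q$ gains* if there are $F_1,\dots,F_q$ such that, at every time in a window, $u=F_jx$ for some $j$. Each window supplies one instance of the off-policy equation (3) below.

**Problem 1.** *Behavior gains:* Find the least number of gains for which (3) can have a unique solution, and describe the solutions when there are fewer.

**Problem 2.** *Data:* Find the least numbers of windows and trajectories that give uniqueness, and decide whether they can be attained with the least number of gains.

## III. Policy Iterations: What Previous Results Leave Open

### A. Model-Based Iterations

Given $K_i$ with $A_i=A+BK_i$ Hurwitz, define $P_i$ and $K_{i+1}$ by
$$A_i^\top P_i+P_iA_i+Q+K_i^\top RK_i=0,\qquad K_{i+1}=-R^{-1}B^\top P_i. \tag{2}$$
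By [2], if $K_0$ is stabilizing, then so is every $K_i$, and $K_i$ converges to the optimal gain.

### B. Off-Policy Iterations

The method of [4] replaces (2) by the following equation for a pair $\{\hat V,\hat u\}$ on each window $[t,t+\tau]$:
$$\hat V(x(t+\tau))-\hat V(x(t))+2\int_t^{t+\tau}(u-K_ix)^\top R\,\hat u(x)\,dt'=-\int_t^{t+\tau}x^\top(Q+K_i^\top RK_i)x\,dt'. \tag{3}$$
Differentiating $x^\top P_ix$ along (1) shows that $\{x^\top P_ix,\ K_{i+1}x\}$ is a solution. Unless stated otherwise, the unknowns are $\hat V=x^\top\hat Px$ with $\hat P\in\mathbb S^n$, and $\hat u=\hat Kx$.

The following change of variables is essentially the one behind the rank condition of [4]. Fix any reference gain $F$, and put
$$\begin{aligned}G&=B^\top\hat P+R\hat K,\\ H&=A_i^\top(\hat P-P_i)+(\hat P-P_i)A_i+(F-K_i)^\top G+G^\top(F-K_i).\end{aligned}\tag{4}$$
Since $A_i$ is Hurwitz, $(H,G)$ determines $\hat P$, and then $\hat K$. So (4) is an affine bijection of $\mathbb S^n\times\mathbb R^{m\times n}$ that sends $(P_i,K_{i+1})$ to zero.

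Subtract from (3) the same equation for $(P_i,K_{i+1})$, and write the increment of $x^\top(\hat P-P_i)x$ as an integral. Equation (3) becomes
$$\int_t^{t+\tau}\left[x^\top Hx+2(u-Fx)^\top Gx\right]dt'=0. \tag{5}$$
We call an experiment *informative* if (5), imposed on all its windows, forces $(H,G)=0$. This is equivalent to unique solvability of (3), and it depends neither on $F$ nor on the stabilizing $K_i$. For $F=0$ it is the rank condition of [4]. One informative experiment thus reproduces the whole sequence (2).

**Remark 1.** Theorem 1B of [1] exhibits additional solutions of (3) under one gain. It does not describe the whole solution set or treat several gains.

**Remark 2.** Identifiability from all initial states does not imply that a finite experiment is informative. On a single trajectory, each gain inherits its initial state from the preceding ones, and the data may be collinear [1]. References [4]–[7] exclude this by assumption.

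## IV. Policy Iterations: Exact Solvability Analysis

Theorem 1 addresses Remark 1, and Theorem 2 addresses Remark 2. With $r=\min\{m,n\}$, define
$$d_0=N,\quad d_1=mn,\quad d_2=(m-r)n+\tfrac{r(r-1)}2,\quad d_q=\max\{0,\ mn-(q-1)s\}\ \ (q\ge3). \tag{6}$$
The least $q$ with $d_q=0$ is
$$q^*=\begin{cases}2,&m=1,\\[2pt] \max\left\{3,\ 1+\left\lceil \frac{2m}{n+1}\right\rceil\right\},&m\ge2.\end{cases} \tag{7}$$
For $D_2,\dots,D_q\in\mathbb R^{m\times n}$, let
$$\mathcal N_q=\{G\in\mathbb R^{m\times n}:\ D_j^\top G+G^\top D_j=0,\ 2\le j\le q\}.$$

**Theorem 1.** *Fix $\tau>0$ and stabilizing gains $K_i,F_1,\dots,F_q$, and let $D_j=F_j-F_1$. Impose (3) on $[0,\tau]$ for every initial state and every behavior $u=F_jx$.*

*A. In the coordinates (4) with $F=F_1$, the solution set is $\{H=0,\ G\in\mathcal N_q\}$. Distinct solutions have distinct policies $\hat K$.*

*B. For arbitrary $D_2,\dots,D_q$, we have $\dim\mathcal N_q\ge d_q$, with equality outside a proper algebraic set that depends only on $n,m,q$. Hence some $q$ stabilizing gains give a unique solution if and only if $q\ge q^*$.*

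*C. Among all $\hat V\in C^1$ and continuous $\hat u$ that vanish at the origin, the solution is unique if and only if $D_2x,\dots,D_qx$ span $\mathbb R^m$ for some $x$. Some $q$ stabilizing gains achieve this if and only if $q\ge m+1$.*

*Proof.* *a) Part A.* Let $Z$ be Hurwitz, and let $\omega$ be continuous with $\omega(0)=0$. We claim that
$$\int_0^\tau\omega(e^{Zt}x)\,dt=0\ \text{ for all }x\quad\Longrightarrow\quad\omega\equiv0. \tag{8}$$
Replace $x$ by $e^{Z\theta}x$ and differentiate at $\theta=0$ to get $\omega(e^{Z\tau}x)=\omega(x)$. Iterating and passing to the limit gives $\omega(x)=\omega(0)=0$.

By (8), the equations (5) are equivalent to $H+D_j^\top G+G^\top D_j=0$ for all $j$. Since $D_1=0$, this gives the stated solution set. If two solutions share $\hat K$, then by (3) the difference of their value functions is invariant under $e^{(A+BF_1)\tau}$. The same iteration shows that it vanishes.

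*b) Part B, reformulation.* The case $q=1$ is immediate. Let $k=q-1\ge1$, and let $\Psi(x)$ be the $k\times m$ matrix with rows $(D_2x)^\top,\dots,(D_qx)^\top$. Every $k\times m$ matrix of linear forms arises in this way. The space $\mathcal N_q$ is the kernel of
$$\mathcal T_\Psi:\ G\mapsto\Psi(x)Gx .$$
This maps a space of dimension $mn$ into the $ks$-dimensional space of $\mathbb R^k$-valued quadratic forms.

Suppose $k=1$ and $\operatorname{rank}D_2=\rho$. After changes of basis, the image consists of the quadratic forms in the ideal $(x_1,\dots,x_\rho)$. Its dimension is $\rho n-\rho(\rho-1)/2$, which is largest at $\rho=r$. This gives $d_2$.

For $k\ge2$, the inequality follows by counting dimensions. For equality, it suffices to find one $\Psi$ with $\mathcal T_\Psi$ injective when $m\le k(n+1)/2$, and one with $\mathcal T_\Psi$ surjective when $m\ge k(n+1)/2$.

Deleting columns of $\Psi$ preserves injectivity, adding columns preserves surjectivity, and block-diagonal sums preserve both. Every $k\ge2$ is a sum of twos and at most one three. It therefore suffices to treat $k=2$ with $m=n+1$, and $k=3$ with $m$ equal to $3(n+1)/2$ rounded down and rounded up.

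*c) Two rows.* Take
$$\Psi=\begin{bmatrix}x_1&x_2&\cdots&x_n&0\\0&x_1&\cdots&x_{n-1}&x_n\end{bmatrix}. \tag{9}$$
If $G$ is in the kernel, its top and bottom $n\times n$ blocks are skew-symmetric. Hence $G_{a+1,b}=-G_{b+1,a}=G_{a,b+1}$ for $a\le n$ and $b<n$. So $G$ is a Hankel matrix, both blocks are also symmetric, and $G=0$. As $mn=2s$, the map is bijective.

*d) Three rows, $n=2h+1$.* Let $X=\operatorname{diag}(0,1,2)$, and let $Y$ be the cyclic permutation $\mathbf e_1\mapsto\mathbf e_2\mapsto\mathbf e_3\mapsto\mathbf e_1$. The commutator $C=XY-YX$ sends $\mathbf e_1,\mathbf e_2,\mathbf e_3$ to $\mathbf e_2,\mathbf e_3,-2\mathbf e_1$, so it is invertible. For $X_\ell=X+\ell Y$,
$$X_\ell Y-YX_\ell=C,\qquad X_\ell X_{\ell'}-X_{\ell'}X_\ell=(\ell'-\ell)C.$$
Name the coordinates $y_0,y_1,z_1,\dots,y_h,z_h$, and set $z_0=0$ for now. Take $\Psi=[\Psi_0\ \cdots\ \Psi_h]$ with
$$\Psi_0=y_0I+(z_0+z_1+\dots+z_h)Y,\qquad \Psi_\ell=y_\ell I+z_\ell X_\ell\quad(\ell\ge1). \tag{10}$$
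Suppose $\sum_\ell\Psi_\ell g_\ell=0$, where the $g_\ell$ are linear with values in $\mathbb R^3$. If $h=0$, then $g_0=0$. Otherwise fix $\ell\ge1$ and set all variables except $y_0,y_\ell,z_\ell$ to zero:
$$(y_0I+z_\ell Y)(ay_0+by_\ell+cz_\ell)+(y_\ell I+z_\ell X_\ell)(a'y_0+b'y_\ell+c'z_\ell)=0.$$
The coefficients of $y_0^2,\ y_\ell^2,\ y_0y_\ell,\ y_0z_\ell,\ y_\ell z_\ell$ give in turn
$$a=0,\quad b'=0,\quad a'=-b,\quad c=X_\ell b,\quad c'=-Yb.$$
The coefficient of $z_\ell^2$ then gives $Cb=0$, so all six vectors vanish. Varying $\ell$, we find that $g_0=0$ and that $g_\ell$ does not involve $y_0,y_\ell,z_\ell$.

Next keep only $y_\ell,z_\ell,y_{\ell'},z_{\ell'}$, where $1\le\ell<\ell'$. With new coefficient vectors,
$$(y_\ell I+z_\ell X_\ell)(ay_{\ell'}+bz_{\ell'})+(y_{\ell'}I+z_{\ell'}X_{\ell'})(a'y_\ell+b'z_\ell)=0.$$
This gives $a'=-a$, $b=X_{\ell'}a$, $b'=-X_\ell a$ and $(\ell'-\ell)Ca=0$. Hence every $g_\ell$ is zero. Here $m=3(n+1)/2$, so the map is bijective.

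*e) Three rows, $n=2h+2$.* Let $z_0$ in (10) be the additional coordinate.

For $m=3h+4$, append the column $z_0\mathbf e_1$, and suppose $\sum_\ell\Psi_\ell g_\ell+z_0\gamma\,\mathbf e_1=0$ with $\gamma$ a linear form. Setting $z_0=0$ and using (d) gives $g_\ell=a_\ell z_0$ with constant vectors $a_\ell$. Thus $\sum_\ell\Psi_\ell a_\ell=-\gamma\,\mathbf e_1$. The coefficients of $y_0$ and $z_0$ place $a_0$ and $Ya_0$ in $\mathbb R\mathbf e_1$, so $a_0=0$. Those of $y_\ell$ and $z_\ell$ then place $a_\ell$ and $X_\ell a_\ell$ in $\mathbb R\mathbf e_1$. Since $X_\ell\mathbf e_1=\ell\mathbf e_2$, we get $a_\ell=0$, and finally $\gamma=0$. The map is injective.

For $m=3h+5$, append both $z_0\mathbf e_1$ and $z_0\mathbf e_2$. By (d), every vector of quadratic forms is attained modulo $z_0$. The new columns supply all multiples of $z_0$ in the first two components. The third row of (10) contains the entries
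$$y_0,\qquad z_0+\dots+z_h,\qquad \ell z_\ell,\qquad y_\ell+2z_\ell\qquad(1\le \ell\le h),$$
which span all linear forms. Taking $g_\ell=a_\ell z_0$ therefore supplies all multiples of $z_0$ in the third component. The map is surjective.

Finally, scaling the $D_j$ by $\varepsilon\neq0$ does not change $\mathcal N_q$, and the gains $K_i+\varepsilon D_j$ are stabilizing for small $\varepsilon$. This proves Part B.

*f) Part C.* Put $W=\hat V-x^\top P_ix$ and $g=B^\top\nabla\hat V+2R\hat u$. The computation leading to (5), followed by (8), shows that the equations (3) are equivalent to
$$\nabla W^\top A_ix+g^\top(F_1-K_i)x\equiv0,\qquad g(x)^\top D_jx\equiv0\quad(2\le j\le q). \tag{11}$$
If the $D_jx$ span $\mathbb R^m$ at one point, they do so on a dense set, and $g=0$ by continuity. Then $W$ is constant along the stable flow of $A_i$. Hence $W=0$ and $\hat u=K_{i+1}x$.

Otherwise, $\Psi$ has rank less than $m$ over the field of rational functions, so $\Psi g=0$ for some nonzero polynomial vector $g$. (For $q=1$, take any such vector.) Multiplying by $x_1$ ensures $g(0)=0$. Define
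$$W(x)=\int_0^\infty g(e^{A_it}x)^\top(F_1-K_i)e^{A_it}x\,dt .$$
This is a polynomial without constant or linear terms, and (11) holds. So $\hat V=x^\top P_ix+W$ and $\hat u=\frac12R^{-1}(g-B^\top\nabla\hat V)$ form a second solution.

Spanning requires $q-1\ge m$. In that case it is achieved by $F_1=K_i$ and $D_{j+1}=\varepsilon\,\mathbf e_j\mathbf e_1^\top$ for $j\le m$, with $\varepsilon\ne0$ small. ∎

**Remark 3.** For $2\le m\le n$, two gains with $\operatorname{rank}D_2=m$ determine $BD_2$, and hence $(A,B)$. Yet (3) retains the spurious solutions $G=\Omega D_2$ with $\Omega$ skew-symmetric. The Bellman equation then needs strictly more gains than identification does. By Part A the ambiguity affects the policy, so projecting out the value function as in [6] does not lower the number of stabilizing gains.

**Remark 4.** Steps (b)–(e) establish a maximal-rank property of general matrices of linear forms. It is known in wide ranges from the study of Steiner bundles [10], [11], and (9) is the classical Schwarzenberger matrix. We use the property only as a tool, and prove it directly to cover all sizes with explicit gains. The use of an invertible commutator is borrowed from Strassen [12].

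We now turn to finite data.

**Definition 1.** Vectors $x^1,\dots,x^p$ are *rich* for a square matrix $Z$ if no nonzero real quadratic form vanishes along all the curves $e^{Zt}x^\ell$. We write $\mu(Z)$ for the largest dimension of an eigenspace of $H\mapsto Z^\top H+HZ$ on complex symmetric matrices.

**Definition 2.** Let $\mathcal R$ be the controllable subspace, $\pi:\mathbb R^n\to\mathbb R^n/\mathcal R$ the quotient map, and $A_u$ the map induced by $A$ on the quotient. Nonzero states $x^1,\dots,x^p$ are *admissible* if $\pi x^1,\dots,\pi x^p$ are rich for $A_u$. Put $p^*=\mu(A_u)$. For a controllable plant, all nonzero states are admissible and $p^*=1$.

The first lemma is an application of the eigenvector test of [13].

**Lemma 1.** *No $p$-tuple with $p<\mu(Z)$ is rich for $Z$. Almost every $p$-tuple with $p\ge\mu(Z)$ is rich for $Z$.*

*Proof.* By taking real and imaginary parts, we may allow complex forms in Definition 1. The forms vanishing along the curves make up a subspace invariant under $H\mapsto Z^\top H+HZ$. If this subspace is nonzero, it contains an eigenvector. Along the $\ell$th curve, an eigenvector with eigenvalue $\lambda$ takes the value $e^{\lambda t}(x^\ell)^\top Hx^\ell$. Richness is therefore equivalent to injectivity of $H\mapsto((x^\ell)^\top Hx^\ell)_{\ell\le p}$ on each eigenspace, which requires $p\ge\mu(Z)$.

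Conversely, a nonzero complex quadratic form is nonzero at some real vector. For a given eigenspace, we can thus choose the $x^\ell$ successively so that each lowers the dimension of the kernel until it is zero. Injectivity then holds outside a proper algebraic set, and there are finitely many eigenspaces. ∎

**Lemma 2.** *If $x^1,\dots,x^p$ are admissible, there is a gain $F$ such that they are rich for $A+BF$ and the eigenvalues of $A+BF$ on $\mathcal R$ are real.*

*Proof.* We may assume $\mathcal R\ne0$. Fix $x\ne0$. For every $F$, the Krylov space of $x$ under $A+BF$ lies in $\mathcal W=\mathcal R+\operatorname{span}\{A^kx:k\ge0\}$.

We attain equality by the construction of [14]. Start with $w_1=x$, and choose $w_{k+1}=Aw_k+Bu_k$ outside the span of $w_1,\dots,w_k$ for as long as possible. The final span contains $\operatorname{im}B$ and is $A$-invariant, so it equals $\mathcal W$. Any $F$ with $Fw_k=u_k$ gives equality. Hence, for $F$ outside a proper algebraic set, the Krylov space of every $x^\ell$ contains $\mathcal R$.

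By pole placement, choose $F$ so that the eigenvalues $\lambda_a$ on $\mathcal R$ are real and the sets
$$\{\lambda_a+\lambda_b\}\ \ (a\le b),\qquad \lambda_a+\Lambda(A_u)\ \ (\text{each }a),\qquad \Lambda(A_u)+\Lambda(A_u) \tag{12}$$
are pairwise disjoint. This excludes only finitely many hyperplanes of values $(\lambda_a)$. The $\lambda_a$ are then simple, so these properties survive small real perturbations of $F$. Perturb $F$ to obtain the Krylov property as well.

Let $v_a$ be the corresponding eigenvectors. Since no $\lambda_a$ lies in $\Lambda(A_u)$, the subspace $\mathcal R$ has an $(A+BF)$-invariant complement $\mathcal U$, and
$$e^{(A+BF)t}x^\ell=\sum_ac_a^\ell e^{\lambda_at}v_a+\zeta^\ell(t),\qquad\zeta^\ell(t)\in\mathcal U.$$
The Krylov property gives $c_a^\ell\ne0$. If $x^\top Hx$ vanishes along all these curves, separating the exponents in (12) yields
$$v_a^\top Hv_b=0,\qquad v_a^\top H\zeta^\ell\equiv0,\qquad(\zeta^\ell)^\top H\zeta^\ell\equiv0 .$$
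Since $\pi\zeta^\ell(t)=e^{A_ut}\pi x^\ell$, admissibility shows that $H$ vanishes on $\mathcal U\times\mathcal U$. It also shows that the curves $\zeta^\ell$ span $\mathcal U$, for otherwise the square of a nonzero linear form would vanish along them. Thus $v_a^\top H$ vanishes on $\mathcal U$, and $H=0$. ∎

The next lemma uses the classical Wronskian and Casoratian criteria.

**Lemma 3.** *Let $f_1,\dots,f_\kappa$ be linearly independent real-valued exponential polynomials, and let*
$$\Delta(t,\tau)=\det\left[\int_{t+(a-1)\tau}^{t+a\tau}f_b(t')\,dt'\right]_{a,b=1}^{\kappa}.$$
*For all but countably many $\tau>0$, the zeros of $\Delta(\cdot,\tau)$ are isolated. If all exponents are real, this holds for every $\tau>0$.*

*Proof.* Since $\Delta$ is analytic, it suffices to show $\Delta(\cdot,\tau)\not\equiv0$. Taking successive differences of rows gives
$$\Delta(t,\tau)=\tau^{\kappa(\kappa+1)/2}\bigl(w(t)+O(\tau)\bigr),$$
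where $w$ is the Wronskian of the $f_b$. For linearly independent analytic functions, $w(t_0)\ne0$ at some $t_0$. So $\Delta(t_0,\cdot)$ has only countably many zeros.

Now let the exponents be real, and fix $\tau$. Let $\mathbb K$ be the field of quotients of real exponential polynomials with real exponents. Each element has a finite or infinite limit as $t\to\infty$, so its periodic elements are constant. Put $\varphi_b(t)=\int_t^{t+\tau}f_b$, which lies in $\mathbb K$.

Suppose $\Delta(\cdot,\tau)\equiv0$, and let $k$ be the order of the first identically zero leading principal minor. Then there are $c_b\in\mathbb K$ with
$$\varphi_k(t+a\tau)=\sum_{b<k}c_b(t)\,\varphi_b(t+a\tau),\qquad0\le a<k.$$
Shifting $t$ by $\tau$ and subtracting gives
$$\sum_{b<k}\bigl[c_b(t+\tau)-c_b(t)\bigr]\varphi_b(t+a\tau)=0,\qquad 1\le a<k.$$
The minor of order $k-1$ is nonzero, so the $c_b$ are periodic, hence constant. The function $f_k-\sum_{b<k}c_bf_b$ now has zero integral over every interval of length $\tau$. It is therefore periodic, hence constant, hence zero. This contradicts linear independence. ∎

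For $1\le j\le q^*$, let
$$N_j=d_{j-1}-d_j,\qquad\text{so that}\qquad N_1+\dots+N_{q^*}=N. \tag{13}$$
These numbers depend only on $n$ and $m$. For $2\le m\le n$ they are $s$, $mn-\binom m2$ and $\binom m2$.

**Theorem 2.** *Let $(A,B)$ be stabilizable, and let $x^1,\dots,x^p$ be nonzero initial states.*

*A. If the states are not admissible, no experiment started from them is informative, whatever its inputs.*

*B. If they are admissible, there are integers $N_{j\ell}\ge0$ with $\sum_\ell N_{j\ell}=N_j$, and a countable set $\Sigma$, with the following property. On trajectory $\ell$, apply $F_1,\dots,F_{q^*}$ in turn, holding $u=F_jx$ for $N_{j\ell}$ consecutive windows of length $\tau$. For every positive $\tau\notin\Sigma$ and almost every $(F_1,\dots,F_{q^*})$, this experiment is informative. If $A_u$ has no nonreal eigenvalue, $\Sigma$ is empty.*

*C. Every informative experiment has at least $N$ windows and at least $p^*$ trajectories. If it uses $q$ gains, then $q\ge q^*$. For almost every $p^*$-tuple of initial states, Part B attains the three bounds together.*

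*Proof.* *a) Part A.* Every input gives $\pi x(t)=e^{A_ut}\pi x(0)$. If a nonzero form $\bar H$ vanishes along these curves, then $(H,G)=(\pi^\top\bar H\pi,0)$ is a nonzero solution of (5).

*b) Part B, reduction to one choice of gains.* Fix the $N_{j\ell}$ and $\tau$. With reference gain zero, (5) is an $N\times N$ linear system whose determinant is a real analytic function of $(F_1,\dots,F_{q^*})$. It suffices to find one informative choice of gains. This choice may depend on the plant and need not be stabilizing. We will perturb a single gain, arranging that each phase removes its full share of the unknowns.

By Theorem 1B, choose $D_1=0,D_2,\dots,D_{q^*}$ with $\dim\mathcal N_j=d_j$ for all $j\le q^*$. Define
$$\mathcal E_1=\mathbb S^n,\qquad \mathcal E_j=\{D_j^\top G+G^\top D_j:\ G\in\mathcal N_{j-1}\}\quad(j\ge2).$$
Then $\dim\mathcal E_j=N_j$. Take $F$ from Lemma 2, and put $\xi^\ell(t)=e^{(A+BF)t}x^\ell$.

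*c) Allocating the windows.* Let $\mathcal E_{j\ell}$ consist of the forms in $\mathcal E_j$ that vanish along $\xi^1,\dots,\xi^\ell$. Then $\mathcal E_{j0}=\mathcal E_j$, and $\mathcal E_{jp}=0$ by richness. Set
$$N_{j\ell}=\dim\mathcal E_{j,\ell-1}-\dim\mathcal E_{j\ell},\qquad t_{j\ell}=\tau\sum_{j'<j}N_{j'\ell}.$$
Choose a basis $(H_b)$ of a complement of $\mathcal E_{j\ell}$ in $\mathcal E_{j,\ell-1}$. The functions $(\xi^\ell)^\top H_b\xi^\ell$ are linearly independent exponential polynomials. Let $\Delta_{j\ell}$ be their determinant from Lemma 3, with $\Delta_{j\ell}=1$ if $N_{j\ell}=0$.

Let $\Sigma$ be the union of the exceptional sets in that lemma. If $A_u$ has only real eigenvalues, so does $A+BF$, and $\Sigma$ is empty. For $\tau\notin\Sigma$, choose one number $\theta$ such that
$$\Delta_{j\ell}(\theta+t_{j\ell},\tau)\ne0\quad\text{for all }j,\ell. \tag{14}$$
Consider the map $\mathcal E_j\to\mathbb R^{N_j}$ that integrates $\xi^\ell(t+\theta)^\top H\xi^\ell(t+\theta)$ over the windows assigned to gain $j$. In the chosen bases it is block triangular, and by (14) it is invertible.

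*d) Moving the time shift into the gains.* The initial states are prescribed, so the trajectories cannot be shifted by $\theta$. Instead, put
$$T=e^{(A+BF)\theta},\qquad F_j=F+\varepsilon D_jT .$$
Let $x^\ell_\varepsilon(t)$ be the resulting trajectories, and let $y=Tx^\ell_\varepsilon$. As $\varepsilon\to0$, $y(t)$ converges to $\xi^\ell(t+\theta)$ uniformly over the experiment. For small $\varepsilon>0$, each map
$$S_j:\mathcal E_j\to\mathbb R^{N_j},\qquad H\mapsto\Bigl(\int y^\top Hy\,dt\Bigr)_{\text{windows of gain }j},$$
is therefore invertible.

Let $(H,G)$ solve (5) with reference gain $F$, and write $H=T^\top H'T$ and $G=G'T$. Under gain $j$, the integrand of (5) equals
$$y^\top\left[H'+\varepsilon\,(D_j^\top G'+G'^\top D_j)\right]y .$$
For $j=1$, invertibility of $S_1$ gives $H'=0$. Trivially $G'\in\mathcal N_1$. If $G'\in\mathcal N_{j-1}$, the bracket lies in $\mathcal E_j$ and is annihilated by $S_j$, so $G'\in\mathcal N_j$. By induction, $G'\in\mathcal N_{q^*}=0$. The experiment is informative.

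*e) Part C.* There are $N$ unknowns and one equation per window. With $q<q^*$ arbitrary gains, Theorem 1B provides a nonzero $G\in\mathcal N_q$, and $(0,G)$ solves (5) with $F=F_1$. The statements about $p^*$ follow from step (a) and Lemma 1. ∎

**Corollary 1.** *Let $(A,B)$ be controllable, $x(0)\ne0$ and $\tau>0$. For almost every $F_1,\dots,F_{q^*}$, holding each $F_j$ in turn for $N_j$ windows gives an informative experiment of duration $N\tau$ with $q^*-1$ switches.*

**Remark 5.** By Parts A and B, switching among $q^*$ gains succeeds from given nonzero states whenever any probing signal does. The exceptional gains depend on the plant, the states and $\tau$. For $p>1$, the split of $N_j$ among the trajectories may also depend on the plant and the states.

**Remark 6.** Theorem 2 of [1] asks for $s$ distinct trajectories to avoid collinearity in on-policy learning. When several windows per trajectory are allowed, the exact number is $\mu(A_i)$. Indeed, a quadratic form with zero increments over all windows of a stable trajectory is periodic along it and tends to zero. It therefore vanishes along the trajectory, and Lemma 1 applies.

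## V. Shared Linear Quadratic Regulator Without the Input Matrix

In the setting of [1], $u=u_h+u_a$. The human input $u_h=K_hC_hx$ is measured, and its gain is unknown, constant and stabilizing. The *takeover* problem is the regulator problem for $(A,B)$. The *minimum intervention* problem is the regulator problem for $(A+BK_hC_h,B)$ with input $u_a$ and the additional running cost $u_h^\top Mu_h$, where $M\succeq0$.

**Algorithm 1** (learning on one trajectory, given $\varepsilon>0$ and $\tau>0$).

1. Draw $E_1,\dots,E_{q^*}$ independently and uniformly from $\{E\in\mathbb R^{m\times n}:\|E\|\le\varepsilon\}$.
2. For $j=1,\dots,q^*$, apply $u_a=E_jx$ for $N_j$ windows, recording $x,u_h,u_a$.
3. For takeover, use $u=u_h+u_a$ and $K_0x=u_h$ in (3). For minimum intervention, use $u=u_a$ and $K_0=0$, and add $u_h^\top Mu_h$ to the running cost.
4. Solve the $N\times N$ system (3) for $(P_i,K_{i+1})$, and repeat on the same data.

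**Corollary 2.** *Suppose the single state $x(0)$ is admissible and $\tau\notin\Sigma$. For every $\varepsilon>0$, with probability one, all systems in Algorithm 1 are nonsingular, and the iterates converge to the optimal takeover and minimum intervention gains. During the experiment, $\|u_a\|\le\varepsilon\|x\|$.*

*Proof.* The gains $F_j=K_hC_h+E_j$ have a joint density, so Theorem 2B applies with probability one. Take the reference gain $K_hC_h$ for takeover and zero for minimum intervention. In both cases the integrand of (5) is $x^\top Hx+2u_a^\top Gx$, so the experiment is informative for both. The iterates are those of (2) for the respective problems, and they converge by [2]. ∎

## VI. Car-Following Example

The car-following model in [1] is
$$\dot x_1=-x_1,\qquad\dot x_2=x_1-x_3,\qquad\dot x_3=-x_3+u,\qquad u_h=x_2-x_3 .$$
The leader's speed error $x_1$ is the only uncontrollable mode, so a state is admissible exactly when $x_1\ne0$. Here $q^*=2$, $(N_1,N_2)=(6,3)$, and $\Sigma$ is empty. Nine windows and one switch replace both the knowledge of $B$ and the random nudges used in [1].

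An explicit experiment can be checked by hand. For $\varepsilon>0$, take
$$E_1=\varepsilon\,[\,0,\ 4+3\varepsilon,\ -4\,],\qquad E_2=\varepsilon\,[\,1,\ 4+3\varepsilon,\ -4\,].$$
Both closed loops have eigenvalues $-1$, $-1-\varepsilon$ and $-1-3\varepsilon$, whose six pairwise sums are distinct. Assume all three modal coordinates are nonzero at the start of each phase. This excludes at most six planes of initial states, one of which is $x_1=0$.

Use $F=F_1$ in (5). In the first phase, $x^\top Hx$ is a combination of six distinct real exponentials. Six consecutive windows give a Vandermonde system with nonzero column factors, so $H=0$. In the second phase, the integrand is $2\varepsilon x_1(0)e^{-t}Gx(t)$, a combination of three distinct real exponentials. Three windows then give $G=0$. This holds for every $\tau>0$.

## VII. Conclusion

The nonuniqueness found in [1] is the case $q=1$ of an exact dimension formula, and it disappears at $q^*$ generic behavior gains. From admissible states, and outside a countable set of window lengths, these gains make the off-policy equation uniquely solvable with the least possible number of windows, without probing noise or knowledge of $B$. The results concern exact data. Conditioning under measurement errors, and its dependence on the size of the intervention, are left for future work.

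## References

[1] M. Abu-Khalaf, S. Karaman and D. Rus, "Shared linear quadratic regulation control: A reinforcement learning approach," arXiv:1905.11524, 2019.

[2] D. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Automat. Control*, vol. 13, pp. 114–115, 1968.

[3] D. Vrabie, O. Pastravanu, M. Abu-Khalaf and F. L. Lewis, "Adaptive optimal control for continuous-time linear systems based on policy iteration," *Automatica*, vol. 45, pp. 477–484, 2009.

[4] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, pp. 2699–2704, 2012.

[5] A. Gießler, F. Thömmes and S. Hohmann, "Data-driven continuous-time LQR: Linking reinforcement learning and behavioral system theory," arXiv:2604.27922, 2026.

[6] J. Wu, Y. Zhu and H. Su, "Data-driven critic-free policy iteration for continuous-time linear quadratic regulation," arXiv:2607.08204, 2026.

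[7] X. Zhang, N. Li, X. Li and Z. Q. Xu, "Identifiability-driven learning methods for stochastic linear quadratic problems with regime switching: Partial exploration and multiple behavior policies," arXiv:2607.26456, 2026.

[8] T. Söderström, L. Ljung and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Trans. Automat. Control*, vol. 21, pp. 837–840, 1976.

[9] J. Wang, S. Baldi and H. J. van Waarde, "Online experiment design for continuous-time systems using generalized filtering," arXiv:2511.09386, 2025.

[10] Ph. Ellia and A. Hirschowitz, "Voie ouest I: Génération de certains fibrés sur les espaces projectifs et application," *J. Algebraic Geom.*, vol. 1, pp. 531–547, 1992.

[11] I. Coskun, J. Huizenga and G. Smith, "Stability and cohomology of kernel bundles on projective space," arXiv:2204.10247, 2022.

[12] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, pp. 645–685, 1983.

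[13] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indag. Math.*, vol. 31, pp. 443–448, 1969.

[14] M. L. J. Hautus, "A simple proof of Heymann's lemma," *IEEE Trans. Automat. Control*, vol. 22, pp. 885–886, 1977.
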